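# The Number of Structural Breaks Reported by the Group Fused Lasso: Lower Bounds and Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qian and Su (2016) estimate the number of breaks in a linear regression by counting the jumps of a group fused Lasso fit. We study how well this can work with finitely many breaks at fixed sample fractions. The data are stationary and geometrically mixing with all moments finite, and the break sizes are fixed or shrink more slowly than $T^{-1/4}$. First, the count diverges uniformly over the tuning parameters that Qian and Su admit, so the probability of a correct count tends to zero rather than one. Second, no tuning rule consistently estimates both the number of breaks and the break fractions unless a balance condition holds. With two or more breaks, this condition fails for almost all coefficient values. For fixed break sizes the second result also assumes i.i.d. data with a positive error density and nondegenerate regressors. Third, for such data and shrinking breaks we find the limit law of the count at regular tuning parameters. If these breaks also alternate in sign along an eigenvector of the regressors' second-moment matrix, the best attainable success probability has a closed form, and the information criterion attains it over the whole path. It equals $25/144$ for three or more equally spaced breaks of equal size.

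**JEL Classification:** C13, C22, C52

**Key Words:** Change point; Convex minorant; Group fused Lasso; Information criterion; Structural change

## 1 Introduction

Fitting a regression with structural breaks requires a decision on how many breaks there are. Bai and Perron (1998) decide by a sequence of tests. Shrinkage methods aim to settle the matter in the convex program that estimates the coefficients. Harchaoui and Lévy-Leduc (2010) penalize the total variation of a changing mean, and Bleakley and Vert (2011) treat vector signals with the group fused Lasso (GFL). Qian and Su (2016, QS hereafter) develop the GFL for regressions with dependent data and choose its tuning parameter by an information criterion. Their Theorem 3.4 states that the fit then has the true number of breaks with probability approaching one (w.p.a.1), and their distribution theory rests on this statement. We follow the numbering of their July 2014 working paper.

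Several limitations of fused penalties are known. Exact recovery of the break dates is obstructed by irrepresentability conditions; see Harchaoui and Lévy-Leduc (2010), Qian and Jia (2016), and, for the group penalty, Song (2026). For a scalar mean, Rojas and Wahlberg (2014) show that approximate recovery fails on a *staircase*, where consecutive jumps have the same sign, and succeeds when the signs alternate. Surplus breaks are familiar in practice, and Chan et al. (2014) and Lin et al. (2017) remove them in a second step. These results do not determine the behavior of the count, since a fit can have the right number of breaks at slightly wrong dates. To our knowledge, the probability that the GFL path contains such a fit has not been found.

In this paper we show that the count is unreliable even without staircases, and we measure by how much. Under Assumptions A1 and A2 below, we obtain four results.

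1. The count diverges uniformly over tuning parameters of smaller order than the break size. This range contains the one admitted by QS, so their Theorem 3.4 is false.
2. At regular tuning parameters of the same order as the break size, each true break produces a cluster of fitted breaks. For shrinking breaks and i.i.d. data (Assumption A3), the cluster sizes have an explicit limit law that is free of the error distribution.
3. Unless the breaks are balanced, there is a non-vanishing probability that every fit on the path either misses a break or reports too many. This holds for shrinking breaks, and for fixed breaks under A3.
4. For shrinking breaks that alternate along an eigenvector, we find under A3 the exact optimal success probability over all tuning rules.

The proofs show that near a break the vector problem reduces to a scalar convex minorant problem. The link between scalar total variation penalties and such constructions goes back at least to Mammen and van de Geer (1997). Anevski and Hössjer (2002) use a two-sided minorant for isotonic regression at a discontinuity. Our limit law is derived from Groeneboom's (1983) description of the Brownian minorant. Bounds for an entire path are in the spirit of Su et al. (2017), who study the ordinary Lasso with Gaussian designs.

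Section 2 introduces the estimator and its noiseless counterpart. Section 3 states the results, Section 4 evaluates the formulas, and Section 5 concludes. The proofs are in the appendix.

NOTATION. $\|\cdot\|$ is the Euclidean or Frobenius norm, $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. The total variation of a sequence is $V(\beta)=\sum_k\|\beta_{k+1}-\beta_k\|$. Positive constants $c$ and $C$ may change from line to line.

## 2 Penalized Estimation and Its Noiseless Counterpart

### 2.1 The model

Fix $m\ge1$ and $0=\kappa_0<\kappa_1<\dots<\kappa_{m+1}=1$. Put $k_j=\lfloor\kappa_jT\rfloor$ and $\pi_j=\kappa_j-\kappa_{j-1}$. We observe $x_t\in\mathbb R^p$ and

$$y_t=x_t'\beta_t^0+u_t,\qquad \beta_t^0=\alpha_0+d_T\alpha_j\quad\text{for }k_{j-1}<t\le k_j,\quad j=1,\dots,m+1. \tag{2.1}$$

The vectors $\alpha_j$ are fixed, $\Delta_j=\alpha_{j+1}-\alpha_j\ne0$ for $1\le j\le m$, and $d_T>0$ sets the size of the breaks. There is *no staircase* if no $\Delta_{j+1}$ is a positive multiple of $\Delta_j$. Let $\Psi=E(x_tx_t')$, which we assume positive definite.

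For $\lambda>0$, the GFL estimator $\hat\beta$ minimizes

$$\frac1T\sum_{t=1}^T(y_t-x_t'\beta_t)^2+\lambda V(\beta). \tag{2.2}$$

Our results hold for any choice among minimizers. We call $k$ a *fitted break* if $\hat\beta_{k+1}\neq\hat\beta_k$. Let $\hat m_\lambda$ be the number of fitted breaks, and let $\mathcal D_\lambda$ be the largest distance from a true break to the nearest fitted break.

### 2.2 The noiseless problem

The natural scale for the tuning parameter is $\lambda=2\ell d_T$. Let $\gamma(\ell)=(\gamma_1,\dots,\gamma_{m+1})$ minimize

$$\sum_{j=1}^{m+1}\pi_j(\gamma_j-\alpha_j)'\Psi(\gamma_j-\alpha_j)+2\ell\sum_{j=1}^m\|\gamma_{j+1}-\gamma_j\|.$$

The solution is unique, bounded and continuous in $\ell\ge0$. Put $\delta_j=\gamma_{j+1}-\gamma_j$ and $z_j=\sum_{i\le j}\pi_i\Psi(\gamma_i-\alpha_i)$. Optimality means that $z_{m+1}=0$, $\|z_j\|\le\ell$, and $z_j=\ell\delta_j/\|\delta_j\|$ when $\delta_j\ne0$. Define

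$$\mathcal L=\{\ell>0:\ \|z_j\|=\ell\text{ for }j=1,\dots,m\}.$$

For $\ell\in\mathcal L$, let $e_j=z_j/\ell$, with $e_0=e_{m+1}=0$. Writing $\Delta_j=(\gamma_j-\alpha_j)+\delta_j+(\alpha_{j+1}-\gamma_{j+1})$ gives

$$D_j\equiv e_j'\Psi\Delta_j=\frac{\ell(1-e_j'e_{j-1})}{\pi_j}+\|\delta_j\|\,e_j'\Psi e_j+\frac{\ell(1-e_j'e_{j+1})}{\pi_{j+1}}. \tag{2.3}$$

The three terms are nonnegative. When $D_j>0$, let $a_j$ and $b_j$ be the first and third terms divided by $D_j$. They are the fractions of the $j$th jump lost to shrinkage on its left and on its right.

We call $\ell>0$ *regular* if $\delta_j\ne0$ and $e_j\ne e_{j+1}$ for $j=1,\dots,m$. Then $a_j,b_j>0$ and $a_j+b_j<1$. If there is no staircase, every small $\ell$ is regular by continuity.

Let $\bar\alpha=\sum_{j\ge1}\pi_j\alpha_j$. The breaks are *balanced* if

$$\Big\|\Psi\sum_{i=1}^j\pi_i(\bar\alpha-\alpha_i)\Big\|\quad\text{is the same for all }j=1,\dots,m.$$

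This holds exactly when some $\ell\in\mathcal L$ has $\delta_1=\dots=\delta_m=0$. A single break is always balanced. For $m\ge2$, balanced coefficient vectors form a Lebesgue null set.

### 2.3 Alternating breaks

The breaks are *alternating* if $\Delta_j=(-1)^jJ_je$, where $J_j>0$ and $e$ is a unit eigenvector of $\Psi$, with eigenvalue $\psi$. For $p=1$ this just means that there is no staircase. Put $w_j=1/\pi_j$ for the two end regimes and $w_j=2/\pi_j$ for the others, and let

$$\ell^*=\psi\min_{1\le j\le m}\frac{J_j}{w_j+w_{j+1}}.$$

Then $\mathcal L=(0,\ell^*]$, every $\ell\in(0,\ell^*)$ is regular, and

$$e_j=\frac{\Delta_j}{J_j},\qquad a_j=\frac{\ell w_j}{\psi J_j},\qquad b_j=\frac{\ell w_{j+1}}{\psi J_j}. \tag{2.4}$$

To see this, note that projecting $\gamma$ onto the line through the $\alpha_j$ does not increase the objective. Hence $e_j=\pm e$ on $\mathcal L$. The inequality $D_j\ge0$ fixes the sign, and $a_j+b_j\le1$ forces $\ell\le\ell^*$. Conversely, for $\ell\le\ell^*$ the vectors $\gamma_j=\alpha_j+\ell(e_j-e_{j-1})/(\psi\pi_j)$ satisfy the optimality conditions.

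## 3 Asymptotic Properties

### 3.1 Small tuning parameters

We use the following assumptions.

**Assumption A1.** $\{(x_t,u_t),\,t\in\mathbb Z\}$ is strictly stationary and strong mixing at a geometric rate, with finite moments of all orders and $E(x_tu_t)=0$. Both $\Psi$ and the long-run variance $\Phi$ of $x_tu_t$ are positive definite.

**Assumption A2.** Either $d_T=1$ for all $T$, or $d_T\to0$ and $T^{1/4}d_T\to\infty$.

**Assumption A3.** The pairs $(x_t,u_t)$ are i.i.d., $u_t$ has an everywhere positive conditional density given $x_t$, and $P(e'x_t=0)=0$ for every $e\ne0$.

A1 allows serial correlation and conditional heteroskedasticity. It excludes lagged dependent variables, which are not stationary across a break. The rate in A2 is also required by Assumption A3\* of QS. We impose A3 only where it is stated.

**Theorem 3.1** *Suppose that A1 and A2 hold. If $\bar\lambda_T/d_T\to0$, then $\min_{0<\lambda\le\bar\lambda_T}\hat m_\lambda\to\infty$ in probability.*

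QS restrict the tuning parameter by their Assumption A3(iii), which places it in such a range. The proof of their Theorem 3.4 compares each candidate with a value in that range that yields exactly $m$ breaks. By Theorem 3.1, no such value exists w.p.a.1.

For a concrete counterexample, take $x_t=1$, i.i.d. normal errors and $d_T=1$. The conditions of QS hold with $\delta_T=T^{-3/5}$ and $\rho_T=T^{-1/2}$ in their notation, yet the probability of a correct count tends to zero.

### 3.2 Limiting distribution of the number of breaks

A correct count therefore needs a tuning parameter of the order of the break size. To describe that case, let $a,b>0$ with $a+b\le1$. Draw $U$ uniformly on $(0,1)$ and let $\bar U$ be the point of $[a,1-b]$ nearest to $U$. Define

$$N(a,b)=1+\mathbf 1\{a<U<1-b\}+\text{Poisson}\Big(\log\frac{\bar U(1-\bar U)}{ab}\Big), \tag{3.1}$$

where the Poisson variable is drawn given $U$. Direct integration gives

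$$q(a,b)\equiv P\{N(a,b)=1\}=\frac{ab}{1-a}+\frac{ab}{1-b},\qquad EN(a,b)=a+b+\log\frac{(1-a)(1-b)}{ab}.$$

Let $M(\ell)$ be a sum of independent variables $N(a_j,b_j)$, $j=1,\dots,m$.

**Theorem 3.2** *Suppose that A1 and A2 hold, $\ell$ is regular, and $\lambda=2\ell d_T$.*

*(i) The Hausdorff distance between the fitted and true breaks is $O_P(d_T^{-2})$.*

*(ii) If $d_T\to0$, then $\limsup_TP(\hat m_\lambda\le K)\le P\{M(\ell)\le K\}$ for every $K$.*

*(iii) If $d_T\to0$ and A3 holds, then $\hat m_\lambda\xrightarrow{d}M(\ell)$. In particular, $P(\hat m_\lambda=m)\to\prod_{j=1}^mq(a_j,b_j)$.*

The limit involves neither the error distribution nor $\Phi$. It also gives a sharp trade-off between counting and shrinkage. Let $f=1-a-b$ be the fraction of a jump that the fit retains. Since $ab\le(1-f)^2/4$,

$$q(a,b)=\frac{ab(1+f)}{f+ab}\le\frac{(1-f)^2}{1+f},$$

with equality at $a=b$. Thus, in the setting of (ii), a fit that retains at least half of every jump has the right count with limiting probability at most $6^{-m}$.

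### 3.3 A lower bound for every tuning rule

Take any sequence $\tau_T\to0$ and define

$$M_T=\min\{\hat m_\lambda:\ \lambda>0,\ \mathcal D_\lambda\le\tau_TT\},$$

with $\min\emptyset=\infty$. This is the smallest count on the path among fits that miss no true break. A tuning rule, even one that knows the true model, can get both the count and the break fractions right only when $M_T=m$.

**Theorem 3.3** *Suppose that A1 and A2 hold, and let $K$ be any positive integer.*

*(i) If the breaks are not balanced, and either $d_T\to0$ or A3 holds, then $\liminf_TP(M_T>K)>0$.*

*(ii) If the breaks are alternating and $d_T\to0$, then $\limsup_TP(M_T\le K)\le P\{M(\ell^*)\le K\}$. In particular,*

$$\limsup_TP(M_T=m)\le\Pi\equiv\prod_{j=1}^mq\Big(\frac{\ell^*w_j}{\psi J_j},\ \frac{\ell^*w_{j+1}}{\psi J_j}\Big).$$

The mechanism is easiest to see for alternating breaks. As $\lambda$ decreases, a break enters the fit as one jump and then begins to split. By the time the last break enters, the earlier ones may already have split.

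### 3.4 Choosing the tuning parameter by the information criterion

Let $\mathrm{SSR}(\lambda)$ be the least squares residual sum of squares when the coefficients may change only at the fitted breaks. The criterion of QS is

$$IC(\lambda)=\log\{\mathrm{SSR}(\lambda)/T\}+\rho_Tp(\hat m_\lambda+1).$$

We drop their restriction on the size of $\lambda$ and let $\hat\lambda$ minimize $IC$ over all $\lambda>0$ with $\hat m_\lambda\le m_{\max}$.

**Assumption A4.** $m_{\max}\to\infty$, $m_{\max}=O(\log T)$, $\rho_T=o(d_T^2)$, and $\rho_T\ge T^{\vartheta-1}$ for some $\vartheta>0$.

Under A2 this allows $\rho_T=T^{-1/2}$, the value that QS use.

**Theorem 3.4** *Suppose that A1–A4 hold and that there is no staircase.*

*(i) $\mathcal D_{\hat\lambda}=o_P(T)$ and $\hat m_{\hat\lambda}=O_P(1)$. If the breaks are not balanced, then $\liminf_TP(\hat m_{\hat\lambda}>K)>0$ for every $K$.*

*(ii) If the breaks are alternating and $d_T\to0$, then $\hat m_{\hat\lambda}\xrightarrow{d}M(\ell^*)$ and $P(\hat m_{\hat\lambda}=m)\to\Pi$.*

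Part (ii) shows that the bound in Theorem 3.3(ii) is attained. In that setting the criterion is an optimal tuning rule, and the loss comes entirely from the path. The count is then consistent if and only if $J_j/(w_j+w_{j+1})$ is the same for all $j$.

## 4 A Numerical Illustration

Table 1 evaluates Theorem 3.4(ii) for regimes of equal length. The entries are computed from the formulas, not simulated.

**Table 1: Limits for shrinking alternating breaks**

| Breaks | Relative sizes | $\Pi$ | $EM(\ell^*)$ |
|---|---|---|---|
| 1 | any | 1 | 1 |
| 2 | 1 : 1 | 1 | 2 |
| 2 | 2 : 1 | $3/20$ | 3.80 |
| 2 | 5 : 1 | $9/455$ | 5.71 |
| $m\ge3$ | all equal | $25/144$ | $m+1.70$ |

Doubling one of two equal breaks lowers the success probability from one to 15%. The last row is the shrinking-break version of the design in Section 4.3 of QS, where each of the two outer breaks contributes $q(1/4,1/2)=5/12$. The high success rates that QS report concern large jumps and follow a post-processing step, so they do not conflict with the table.

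## 5 Conclusion

Under the assumptions above, small tuning parameters make the GFL count diverge, and larger ones succeed consistently only if the breaks are balanced. For shrinking alternating breaks we have found the exact optimal success probability. The method still locates breaks well. By Theorem 3.2(i), at a regular tuning parameter, merging fitted breaks that lie within $T^{3/4}$ of each other gives the right count w.p.a.1.

For general vector breaks we prove inconsistency, but we do not determine the limit law of the count selected by the criterion. Lagged dependent variables and a growing number of breaks are also left open.

# APPENDIX

## A Some Technical Lemmas

Assumptions A1 and A2 hold throughout. By equivariance we take $\alpha_0=0$. Write $d=d_T$, $\ell_T=\lambda/(2d)$, $\Lambda=T\lambda/2=\ell_TdT$ and $\hat\theta_k=\hat\beta_{k+1}-\hat\beta_k$. With $Z_k=\sum_{t\le k}x_t(x_t'\hat\beta_t-y_t)$, the optimality conditions for (2.2) are

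$$Z_0=Z_T=0,\qquad\|Z_k\|\le\Lambda,\qquad Z_k=\Lambda\hat\theta_k/\|\hat\theta_k\|\ \text{ if }\hat\theta_k\ne0; \tag{A.1}$$

see Lemma A.1 of QS. Comparing the objective at $\hat\beta$ and $\beta^0$ gives, for $g=\hat\beta-\beta^0$,

$$\sum_t(x_t'g_t)^2-2\sum_tu_tx_t'g_t+2\Lambda V(\hat\beta)\le2\Lambda V(\beta^0). \tag{A.2}$$

**Bounds on sums.** Consider the centered sequences $x_tu_t$, $x_tx_t'-\Psi$ and $u_t^2-Eu_t^2$. For each of them and every $r>2$, the largest norm among the first $n$ partial sums has $r$th moment at most $C_rn^{r/2}$ (Yokoyama, 1980; Móricz, 1976). We call this the maximal inequality.

Fix $\varepsilon\in(0,1/100]$ and put $\nu=T^{1/2+\varepsilon}$, so that $\nu=o(Td)$. By a union bound, w.p.a.1,

$$\text{each of the three sums over any interval }I\subset\{1,\dots,T\}\text{ has norm at most }T^\varepsilon|I|^{1/2}. \tag{A.3}$$

On this event the projection of $(u_t)_{t\in I}$ on the regressors has squared norm at most $CT^{2\varepsilon}$. For $|I|\ge CT^{2\varepsilon}$ this follows from $\sum_Ix_tx_t'\succeq|I|\Psi/2$, and for shorter intervals from the bound on $\sum_Iu_t^2$. By the Cauchy–Schwarz inequality, every sequence $g$ with at most $K$ jumps therefore satisfies

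$$\Big(\sum_tu_tx_t'g_t\Big)^2\le C(K+1)T^{2\varepsilon}\sum_t(x_t'g_t)^2. \tag{A.4}$$

**Local processes.** For integers $n$, put

$$W_{Tj}(d^2n)=d\sum_{t=k_j+1}^{k_j+n}x_tu_t,\qquad A_{Tj}(d^2n)=d^2\sum_{t=k_j+1}^{k_j+n}x_tx_t',$$

and interpolate linearly. For $n<0$ the sum means minus the sum over $k_j+n<t\le k_j$. The functions $W_{Tj}(s)$ and $A_{Tj}(s)-s\Psi$ belong to the separable Banach space of continuous functions that are $o(|s|)$ at infinity, with norm $\sup_s\|f(s)\|/(1+|s|)$.

In this norm the pairs $(W_{Tj},A_{Tj})$ converge jointly in law to independent pairs $(W_j,A_j)$:

- If $d=1$, the law of each pair does not depend on $T$.
- If $d\to0$, then $A_j(s)=s\Psi$ and $W_j$ is a two-sided Brownian motion with variance $\Phi$. Convergence on compact sets is the functional central limit theorem (Herrndorf, 1984). For the tails, the maximal inequality on dyadic blocks gives $P\{\sup_{|s|\ge L}\|W_{Tj}(s)\|/|s|>\eta\}\le C/(\eta^2L)$, and likewise for $A_{Tj}(s)-s\Psi$.

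Independence across $j$ follows from mixing, since $d^{-2}=o(T)$.

**Coupling.** By the extended Skorokhod representation (Kallenberg, 2002, Corollary 6.12), we realize the samples for all $T$ on one probability space so that this convergence is almost sure. By adding indicators as coordinates, we also arrange that countably many prescribed w.p.a.1 events, including (A.3), occur for all large $T$ almost surely.

Lemmas A.1–A.3 are deterministic statements about a fixed outcome of this coupling. In them $\lambda$ may depend on the outcome, and $T$ may run through a subsequence. This is what makes our bounds uniform over the path.

Let $\bar\beta_t=d\gamma_j(\ell_T)$ in regime $j$, and let $h=\hat\beta-\bar\beta$. Let $\bar Z$ interpolate linearly the values $\bar Z_{k_j}=dTz_j(\ell_T)$, with $z_0=0$. Then

$$Z_k-\bar Z_k=\sum_{t\le k}(x_tx_t'h_t-\xi_t),\qquad \xi_t=x_tu_t-(x_tx_t'-\Psi)(\bar\beta_t-\beta_t^0)+O(d/T), \tag{A.5}$$

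where the last term comes from rounding $\kappa_jT$.

**Lemma A.1** *If $\ell_T$ is bounded away from zero, then for large $T$ we have $\max_t\|\hat\beta_t\|+V(\hat\beta)\le Cd$ with $C$ nonrandom, and*

$$\sum_t(x_t'h_t)^2\le\sum_t\xi_t'h_t. \tag{A.6}$$

*Moreover, $\sum_t\|h_t\|^2=o(Td^2)$ and $\max_k\|Z_k-\bar Z_k\|=o(Td)$.*

**Proof.** The equation $Z_T=0$ reads $\sum x_tx_t'g_t=\sum x_tu_t$. It implies $\max_t\|g_t\|\le C\{V(g)+\nu/T\}$. Summation by parts then gives $|\sum u_tx_t'g_t|\le C\nu\{V(\hat\beta)+d\}$. As $\nu=o(\Lambda)$, (A.2) yields the first claim.

The vectors $Z_k$ and $\bar Z_k$ are subgradients of $\Lambda\|\cdot\|$ at the $k$th increments of $\hat\beta$ and $\bar\beta$. Hence $(Z_k-\bar Z_k)'(h_{k+1}-h_k)\ge0$. Summing by parts and using (A.5) gives (A.6).

The partial sums of $\xi_t$ are $O(\nu)$, so the right side of (A.6) is $O(\nu d)=o(Td^2)$. Another summation by parts gives $\sum h_t'(x_tx_t'-\Psi)h_t=O(\nu d^2)$. Therefore $\sum\|h_t\|^2=o(Td^2)$. Finally, (A.5) and the Cauchy–Schwarz inequality give

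$$\max_k\|Z_k-\bar Z_k\|\le C\Big\{T\sum_t(x_t'h_t)^2\Big\}^{1/2}+\max_k\Big\|\sum_{t\le k}\xi_t\Big\|, \tag{A.7}$$

which is $o(Td)$. ■

A *window* at $k_j$ is an interval $[t_L,t_R]$ with endpoints in regimes $j$ and $j+1$, such that $d^2(k_j-t_L)\to\infty$ and $d^2(t_R-k_j)\to\infty$. On it define the nondecreasing sequence $\phi_t=d^{-1}\sum_{t_L\le k<t}\|\hat\theta_k\|$. For a vector $\gamma$, a unit vector $e$ and a number $\bar v\ge0$, consider the condition

$$\max_{t_L\le t\le t_R}\|\hat\beta_t/d-\gamma-\phi_te\|\to0,\qquad\phi_{t_R}\to\bar v. \tag{A.8}$$

Let $\alpha(s)=\alpha_j$ for $s\le0$ and $\alpha(s)=\alpha_{j+1}$ for $s>0$. Define

$$X_v(s)=e'W_j(s)+e'A_j(s)\{\alpha(s)-\gamma-ve\}.$$

As $s\to-\infty$ and $s\to+\infty$, the ratio $X_v(s)/|s|$ tends respectively to

$$r_L=e'\Psi(\gamma+ve-\alpha_j)\qquad\text{and}\qquad r_R=e'\Psi(\alpha_{j+1}-\gamma-ve).$$

**Lemma A.2** *Suppose that (A.8) holds. Let $k\in[t_L,t_R)$ be a fitted break with $Z_k/\Lambda\to e$, and let $\limsup\phi_k\le v\le\liminf\phi_{k+1}$. Then every finite limit point of $\hat s=d^2(k-k_j)$ minimizes $X_v$. If $r_L,r_R>0$, then $\hat s$ is bounded.*

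**Proof.** Put $\hat e=Z_k/\Lambda$. By (A.1), $\hat e'(Z_n-Z_k)\le0$ for all $n$. For $k<n\le t_R$ this says

$$0\le d\,\hat e'\sum_{k<t\le n}\{x_tu_t+x_tx_t'(\beta_t^0-\hat\beta_t)\}.$$

Let $s=d^2(n-k_j)$. Replacing $\hat e$ by $e$ and $\hat\beta_t/d$ by $\gamma+\phi_te$ changes the right side by at most

$$o(1)\big\{\|W_{Tj}(s)-W_{Tj}(\hat s)\|+\operatorname{tr}[A_{Tj}(s)-A_{Tj}(\hat s)]\big\}=o(1)(1+|s|+|\hat s|).$$

The coefficient of $\phi_t$ is now $-d^2(e'x_t)^2\le0$, and $\phi_t\ge v-o(1)$. So we may also replace $\phi_t$ by $v$, at a cost of the same order. For $t_L\le n<k$ both the sign of the sum and the inequality for $\phi_t$ reverse. Passing to $(W_j,A_j)$, we obtain, uniformly over $n$ in the window,

$$X_v(s)-X_v(\hat s)\ge-o(1)(1+|s|+|\hat s|).$$

If $r_L,r_R>0$, taking $s=0$ shows that $\hat s$ is bounded. Taking limits shows that any finite limit point is a minimizer. Here we use that the grid of values $s$ becomes dense when $d\to0$, and that $X_v$ is linear between integers when $d=1$. ■

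For $\ell\in\mathcal L$, write $X_{j,v}$ for $X_v$ with $(\gamma,e)=(\gamma_j,e_j)$. By (2.3), $r_L,r_R>0$ when $0<v<\|\delta_j\|$, so the minimizers form a nonempty compact set. Let $N_j(\ell)$ be the largest number, possibly infinite, of such values $v$ whose sets of minimizers are pairwise disjoint. Put $N_j(\ell)=1$ if $\delta_j=0$.

**Lemma A.3** *Let $\ell_T\to\ell\in\mathcal L$. At each $k_j$ there is a window of length $o(T)$, containing any prescribed $o(T)$ neighborhood of $k_j$, on which $Z_k/\Lambda\to e_j$ uniformly and (A.8) holds with $(\gamma,e,\bar v)=(\gamma_j,e_j,\|\delta_j\|)$. If $\delta_j\ne0$, the lower limit of the number of fitted breaks in this window is at least $N_j(\ell)$.*

**Proof.** Let $\eta_T\to0$ slowly enough. Since $\sum\|h_t\|^2=o(Td^2)$, we can choose both endpoints at distance between $\eta_TT$ and $2\eta_TT$ from $k_j$, with $h=o(d)$ at each. Lemma A.1 gives $Z_k/\Lambda\to e_j$ uniformly on the window. Since $\hat\theta_k=\|\hat\theta_k\|Z_k/\Lambda$ and $V(\hat\beta)=O(d)$, (A.8) follows.

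For each $v\in(0,\|\delta_j\|)$ there is eventually a fitted break with $\phi_k\le v<\phi_{k+1}$. By Lemma A.2, its rescaled date approaches the set of minimizers of $X_{j,v}$. Disjoint compact sets give distinct breaks. ■

**Lemma A.4** *Let $d\to0$ and fix $\ell\in\mathcal L$ with $a_j,b_j>0$. Then $N_j(\ell)$ has the law of $N(a_j,b_j)$. Almost surely, the functions $X_{j,v}$, $0\le v\le\|\delta_j\|$, have exactly $N_j(\ell)$ distinct minimizers in total.*

**Proof.** We have $X_{j,v}(s)=e_j'W_j(s)+D_j(s^+-\sigma s)$, where $\sigma=a_j+v\,e_j'\Psi e_j/D_j$ ranges over $[a_j,1-b_j]$. By Brownian scaling it suffices to study $B(s)+s^+-\sigma s$ for a standard two-sided Brownian motion $B$. Its outward drift is $1-\sigma$ on the right and $\sigma$ on the left.

We use the following facts from Groeneboom (1983, Section 2). The minimizer of $B(s)+rs$ over $s\ge0$ equals the sum of the lengths $l$ over the points $(r',l)$ with $r'>r$ of a Poisson process on $(0,\infty)^2$. The intensity is $l^{-1/2}\varphi(r'\sqrt l)\,dr'\,dl$, where $\varphi$ is the standard normal density. In particular, the values of $r$ at which the minimizer jumps form a Poisson process with intensity $dr/r$. There are exactly two minimizers at those values and one at all others.

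The depth $G(r)=-\min_{s\ge0}\{B(s)+rs\}$ is the integral of the minimizer over $(r,\infty)$. It therefore depends only on the Poisson points with $r'>r$. It is continuous and strictly decreasing, tends to infinity as $r\downarrow0$, and is exponentially distributed with rate $2r$.

Let $G_R$ and $G_L$ be the independent depths on the two sides. There is a unique $U\in(0,1)$ with $G_R(1-U)=G_L(U)$. The overall minimum lies on the left for $\sigma<U$ and on the right for $\sigma>U$. Moreover,

$$P(U\le\sigma)=P\{G_R(1-\sigma)\ge G_L(\sigma)\}=\sigma.$$

Conditioning on one side shows that, almost surely, $U$ is not a jump value of that side.

The event $\{\sigma_1<U\le\sigma_2\}$ depends only on the right points with $r'>1-\sigma_2$ and the left points with $r'>\sigma_1$. It is thus independent of the right jumps at $\sigma>\sigma_2$ and the left jumps at $\sigma<\sigma_1$. Refining a partition of $(0,1)$, we conclude that, given $U$, the other jumps of the overall minimizer form a Poisson process. Its intensity is $d\sigma/\sigma$ on $(0,U)$ and $d\sigma/(1-\sigma)$ on $(U,1)$.

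Almost surely neither $a_j$ nor $1-b_j$ is a jump value. Both counts in the lemma then equal one plus the number of jumps in $(a_j,1-b_j)$, which has the law (3.1). ■

Weak convergence cannot distinguish fitted breaks that are $o(d^{-2})$ apart. The last lemma excludes such pairs. Its corners are discrete analogues of the contact points studied by Abramson and Evans (2014).

**Lemma A.5** *Let A3 hold and $d\to0$. Fix a unit vector $e$ and constants $C_0,L$. Let $S_n$ and $Q_n$ be the partial sums of $e'x_tu_t$ and $\|x_t\|^2+\|x_tu_t\|$. Call $k$ a corner if*

$$S_n-S_k\ge-C_0d\,|Q_n-Q_k|\quad\text{whenever }|n-k|\le d^{-2}.$$

*For $0<\eta<1$, consider the event that two distinct corners lie within $Ld^{-2}$ of $k_j$ and within $\eta d^{-2}$ of each other. The upper limit of its probability is at most $C\sqrt\eta$, where $C$ does not depend on $\eta$.*

**Proof.** Let $Y_i=\pm S_i+C_0dQ_i$, with either sign, and let $P_n=P(Y_1\ge0,\dots,Y_n\ge0)$. Sparre Andersen's identity (Feller, 1971, Section XII.7) states that

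$$\sum_{n\ge0}z^nP_n=\exp\Big\{\sum_{i\ge1}\frac{z^i}{i}P(Y_i\ge0)\Big\},\qquad0<z<1.$$

The Berry–Esseen theorem gives $P(Y_i\ge0)\le\frac12+C(i^{-1/2}+d\sqrt i)$. Take $z=\exp(-1/n)$ with $n\le d^{-2}$. The right side is at most $C\sqrt n$ and the left side is at least $cnP_n$. Hence

$$P_n\le Cn^{-1/2}\qquad(1\le n\le d^{-2}). \tag{A.9}$$

Suppose that $k$ and $k+n$ are corners, with $n\le\eta d^{-2}$. The constraints to the left of $k$, between the two corners, and to the right of $k+n$ involve independent observations. By (A.9), each outer constraint has probability at most $Cd$. Let $p_n$ be the probability of the middle constraint.

The middle constraint implies an event of the type in (A.9) on each of its first and last $\lfloor n/3\rfloor$ observations. It also implies $|S_{k+n}-S_k|\le C_0d(Q_{k+n}-Q_k)$, and this bound is at most $Cdn$ outside an event of probability $Cn^{-2}$. By the Berry–Esseen theorem, the sum over the central observations falls in a given interval of length $2Cdn$ with probability at most $C(dn+1)/\sqrt n$. Therefore

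$$p_n\le C(dn^{-1/2}+n^{-3/2}).$$

For fixed $n$ we also have $p_n\to0$, because $S_n$ has no atoms under A3. It follows that $\limsup\sum_{n\le\eta d^{-2}}p_n\le C\sqrt\eta$. Multiplying by $Cd^2$ for the outer constraints and by the $O(d^{-2})$ choices of $k$ completes the proof. ■

## B Proof of Theorem 3.1

It suffices to prove the following statement on the coupling.

**Claim.** Almost surely, there is no $K$ and no subsequence along which $\ell_T\to0$ and $\hat m_\lambda\le K$.

Suppose that there is one. The middle third of each regime contains an interval of length at least $cT$ on which $\hat\beta$ is constant. On any such interval, (A.1) and (A.3) give

$$\|g_t\|\le C(\Lambda+\nu)/T=o(d). \tag{B.1}$$

*Step 1: $\Lambda\ge T^{0.4}$.* Fix $K+1$ disjoint nonrandom intervals of length $2\lfloor cT\rfloor$ in the middle third of regime 1. For each, take the difference between the sums of $x_tu_t$ over its two halves. By the central limit theorem, w.p.a.1 all these differences have norm at least $T^{0.45}$. We include these events, for every $K$, in the coupling.

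On one of the intervals $\hat\beta$ is constant. Subtracting the increments of $Z$ over its two halves and using (B.1) gives

$$T^{0.45}\le4\Lambda+2\nu\|g_t\|\le5\Lambda+CT^{2\varepsilon}.$$

Hence $\Lambda\ge T^{0.4}$ for large $T$.

*Step 2: the fit is nearly monotone at $k_1$.* By (A.2), (A.4) and Step 1,

$$V(\hat\beta)\le V(\beta^0)+CT^{2\varepsilon}/\Lambda=V(\beta^0)+o(d).$$

By (B.1), choose $t_j$ in the middle third of each regime with $\hat\beta_{t_j}/d\to\alpha_j$. The variation of $\hat\beta$ between $t_j$ and $t_{j+1}$ is at least $d\|\Delta_j\|-o(d)$ for every $j$. It therefore equals $d\|\Delta_j\|+o(d)$. With $e=\Delta_1/\|\Delta_1\|$, this gives

$$\sum_{t_1\le k<t_2}(\|\hat\theta_k\|-e'\hat\theta_k)=o(d).$$

The identity $\big\|\theta-\|\theta\|e\big\|^2=2\|\theta\|(\|\theta\|-e'\theta)$ and the Cauchy–Schwarz inequality then give

$$\sum_{t_1\le k<t_2}\big\|\hat\theta_k-\|\hat\theta_k\|e\big\|=o(d). \tag{B.2}$$

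Thus (A.8) holds on $[t_1,t_2]$ with $\gamma=\alpha_1$ and $\bar v=\|\Delta_1\|$.

*Step 3: contradiction.* Pass to a subsequence on which the number of fitted breaks in $[t_1,t_2)$ is constant and each $\|\hat\theta_k\|/d$ converges. Let $k$ be the last of these breaks with a positive limit. By (B.2) its direction tends to $e$. Also $\phi_{k+1}\to\bar v$ and $\phi_k\to v_0<\bar v$.

Lemma A.2 with $v\in(v_0,\bar v)$ shows that $\hat s$ is bounded. The same lemma with $v=\bar v$ then shows that $X_{\bar v}$ has a minimizer. But $X_{\bar v}(s)=e'W_1(s)$ for $s>0$, and this is almost surely unbounded below. For $d=1$, that fact follows from the functional central limit theorem and $e'\Phi e>0$. ■

## C Proof of Theorem 3.2

(i) Since $e_j\ne e_{j+1}$ and the Euclidean ball is strictly convex, $\|\bar Z_k\|/\Lambda$ is bounded away from one outside any $\eta T$ neighborhood of the true breaks. By Lemma A.1, all fitted breaks are within $o(T)$ of true breaks. We may therefore choose the windows of Lemma A.3 to contain them all. Each window contains at least one, because $\delta_j\neq0$.

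Any sequence of fitted breaks in the $j$th window has a subsequence along which $\phi_k\to v\in[0,\|\delta_j\|]$. Regularity gives $r_L,r_R>0$ on this closed interval. By Lemma A.2, the rescaled dates are bounded and approach the set of minimizers of the functions $X_{j,v}$. This proves (i).

(ii) By Lemma A.3, $\liminf\hat m_\lambda\ge\sum_jN_j(\ell)$ almost surely. Lemma A.4 and Fatou's lemma give the claim.

(iii) We first show that fitted breaks are corners. Fix $L$ and work on the event that all fitted breaks lie within $Ld^{-2}$ of true breaks. Put $H=\sum_t(x_t'h_t)^2$.

Outside these neighborhoods $h$ is constant in each regime, with norm at most $C\sqrt{H/T}$. This part contributes $O_P(1)\sqrt H$ to the right side of (A.6). Inside the neighborhoods the partial sums of $\xi_t$ are $O_P(1/d)$, so summation by parts bounds the contribution by $O_P(1)$. Hence $H=O_P(1)$.

By (A.7) and the maximal inequality, $\max_k\|Z_k-\bar Z_k\|=O_P(\sqrt T)$. Near $k_j$ we also have $\bar Z_k-\Lambda e_j=O(1/d)$. By A2, uniformly over fitted breaks near $k_j$,

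$$\|Z_k/\Lambda-e_j\|=O_P\{1/(d\sqrt T)\}=o_P(d).$$

Combine this with $Z_k'(Z_n-Z_k)\le0$ and $\max_t\|g_t\|\le Cd$. Outside an event of vanishing probability, each such $k$ is a corner in the sense of Lemma A.5, with $e=e_j$ and a nonrandom $C_0$.

By the proof of (i) and Lemma A.4, the rescaled fitted breaks near $k_j$ approach a set of $N_j(\ell)$ points. If $\hat m_\lambda>\sum_jN_j(\ell)$ for large $T$, two of them must therefore be within $\eta d^{-2}$ of each other. Apply Lemma A.5, let $\eta\to0$, and then let $L\to\infty$. With the lower bound from (ii), this gives

$$P\Big\{\hat m_\lambda=\sum_jN_j(\ell)\Big\}\to1 \tag{C.1}$$

on the coupling. Lemma A.4 completes the proof. ■

## D Proof of Theorem 3.3

We first show that, almost surely,

$$\liminf_TM_T\ge\inf_{\ell\in\mathcal L}\sum_jN_j(\ell). \tag{D.1}$$

Take a subsequence and tuning parameters with $\hat m_\lambda\le K$ and $\mathcal D_\lambda\le\tau_TT$. We may assume that $\ell_T\to\ell\in[0,\infty]$. The Claim in Appendix B excludes $\ell=0$. If $\ell=\infty$, Lemma A.1 gives $\max_k\|Z_k\|=O(Td)<\Lambda$, so there are no fitted breaks, which is impossible.

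Hence $0<\ell<\infty$. Each $k_j$ is within $o(T)$ of a point with $\|Z_k\|=\Lambda$, so Lemma A.1 gives $\|z_j\|=\ell$. Thus $\ell\in\mathcal L$. Choose the windows of Lemma A.3 to contain these points. That lemma then yields $K\ge\sum_jN_j(\ell)$, which proves (D.1).

(i) The set $\mathcal L\cup\{0\}$ is compact. Since the breaks are not balanced, $\max_j\|\delta_j(\ell)\|\ge c_0>0$ on it. Take any $\ell\in\mathcal L$ and an index $j$ with $\|\delta_j\|\ge c_0$. Let $v$ range over $[\|\delta_j\|/4,\,3\|\delta_j\|/4]$. By (2.3), $r_L$ and $r_R$ lie in an interval $[c_1,C_1]\subset(0,\infty)$, and $r_R$ covers an interval of length at least $c_1$. These constants do not depend on $\ell$ or $j$.

Given $\eta>0$, choose a smooth function $f:\mathbb R\to\mathbb R^p$, compactly supported in $(0,\infty)$, with $\|f(s)\|\le2\sqrt{s^+}$. Require its graph to pass within $\eta$ of every point $(s,-2\sqrt s\,e)$ with $\|e\|=1$ and $C_1^{-2}\le s\le c_1^{-2}$. A finite sum of disjoint bumps achieves this. Let $\mathcal E$ be the event that, for all $j$ and $s$,

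$$\|W_j(Rs)/R-f(s)\|+\|A_j(Rs)/R-s\Psi\|\le\eta(1+|s|).$$

We claim that $P(\mathcal E)>0$ for large $R$. If $d\to0$, add $Rf(\cdot/R)$ to each $W_j$. If $d=1$, add $x_t'\Psi^{-1}\dot f(t/R)$ to $u_t$ in each of the independent limiting sequences, where $\dot f$ is the derivative and $t$ is measured from the break. In both cases the shifted law is absolutely continuous with respect to the original one, by the Cameron–Martin theorem or by A3. Under the shifted law, the probability of $\mathcal E$ tends to one as $R\to\infty$, by the strong law of large numbers. This proves the claim.

Put $F(s)=-2\sqrt{s^+}+r_Rs^++r_Ls^-$. This function grows linearly and has the unique minimizer $r_R^{-2}$. On $\mathcal E$,

$$X_{j,v}(Rs)/R\ge F(s)-C\eta(1+|s|),\qquad\min_sX_{j,v}(Rs)/R\le\min_sF(s)+C\eta.$$

So every minimizer of $X_{j,v}$, divided by $R$, is arbitrarily close to $r_R^{-2}$ when $\eta$ is small. This is uniform in $e_j$ and in $r_L,r_R\in[c_1,C_1]$.

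For small enough $\eta$, $K+1$ equally spaced values of $v$ spanning its range therefore have disjoint sets of minimizers. Hence $\sum_jN_j(\ell)>K$ on $\mathcal E$, simultaneously for all $\ell\in\mathcal L$. By (D.1) and Fatou's lemma, $\liminf P(M_T>K)\ge P(\mathcal E)>0$.

(ii) By (2.4), $e_j$ and $D_j$ do not depend on $\ell\in(0,\ell^*]$, and the interval $(a_j,1-b_j)$ shrinks as $\ell$ increases. By the proof of Lemma A.4, $N_j(\ell)-1$ counts the points of one locally finite process in this interval. The infimum in (D.1) is thus $\sum_jN_j(\ell^*)$, which has the law of $M(\ell^*)$. Fatou's lemma gives the result. ■

## E Proof of Theorem 3.4

(i) Fix a regular $\ell$ and put $\lambda^\circ=2\ell d$. Then $\hat m_{\lambda^\circ}=O_P(1)$, by Theorem 3.2(i) if $d=1$ and by Theorem 3.2(iii) if $d\to0$. So $\lambda^\circ$ is a candidate w.p.a.1.

Consider the sequence that takes the true coefficient values but switches at the fitted break nearest to each $k_j$. By Theorem 3.2(i) and the tightness of the local processes, its residual sum of squares is $\sum u_t^2+O_P(1)$. Hence

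$$\mathrm{SSR}(\lambda^\circ)\le\sum_tu_t^2+O_P(1). \tag{E.1}$$

Let $\tilde g$ be the least squares refit at $\hat\lambda$ minus $\beta^0$. It has at most $m_{\max}+m$ jumps. Using (A.4) with $2\varepsilon<\vartheta$ gives

$$\mathrm{SSR}(\hat\lambda)\ge\sum_tu_t^2+\frac12\sum_t(x_t'\tilde g_t)^2-o_P(T\rho_T). \tag{E.2}$$

Since $T^{-1}\sum u_t^2\to Eu_t^2>0$ in probability and $IC(\hat\lambda)\le IC(\lambda^\circ)$,

$$-o_P(\rho_T)\le\log\frac{\mathrm{SSR}(\hat\lambda)}{\mathrm{SSR}(\lambda^\circ)}\le p\rho_T(\hat m_{\lambda^\circ}-\hat m_{\hat\lambda}).$$

It follows that $\hat m_{\hat\lambda}\le\hat m_{\lambda^\circ}$ w.p.a.1. With (E.1) and (E.2), it also follows that $\sum(x_t'\tilde g_t)^2=O_P(T\rho_T)=o_P(Td^2)$.

If no fitted break were within $\eta T$ of some $k_j$, for a small fixed $\eta$, then (A.3) would give $\sum(x_t'\tilde g_t)^2\ge c\eta Td^2$. Hence $\mathcal D_{\hat\lambda}=o_P(T)$. Choosing $\tau_T\to0$ slowly enough, we have w.p.a.1

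$$M_T\le\hat m_{\hat\lambda}\le\hat m_{\lambda^\circ}. \tag{E.3}$$

Part (i) now follows from Theorem 3.3(i).

(ii) By (E.3), (C.1) and the proof of Theorem 3.3(ii), for every $\ell\in(0,\ell^*)$ we have w.p.a.1

$$\sum_jN_j(\ell^*)\le\hat m_{\hat\lambda}\le\sum_jN_j(\ell).$$

Almost surely, the jump values in Lemma A.4 are locally finite and avoid $a_j(\ell^*)$ and $1-b_j(\ell^*)$. The two bounds therefore coincide with probability tending to one as $\ell\uparrow\ell^*$. Thus $\hat m_{\hat\lambda}\xrightarrow{d}M(\ell^*)$, and $P\{M(\ell^*)=m\}=\Pi$. ■
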